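# PAC-Bayes Analysis with Local Exponential Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners that output a distribution over hypotheses, and the PAC-Bayes bounds that certify them. The basic inequality of Rivasplata, Kuzborskij, Szepesvári and Shawe-Taylor (2020) permits data-dependent priors, unbounded losses and dependent data. It pays for all three through one number, an exponential moment averaged over all samples. We prove that, under the same assumptions, this number can be replaced by a *local* exponential moment, averaged only over perturbations of the observed sample. The original theorem is the case where the whole sample is redrawn.

The local inequality removes the loss incurred by earlier treatments of Gibbs priors. For the square loss, with arbitrary predictors and dependent noise, it gives a bound whose coefficients are optimal. It follows that Stein's risk estimate for exponential weights controls the loss with high probability, and we find the exact temperature at which this stops being true. We also obtain a bound with Watanabe's variance penalty, and bounds for Gibbs priors under a second moment assumption alone.

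## 1 Introduction

A learner receives a sample $S=(Z_1,\dots,Z_n)$ with unknown law $P$ on $\mathcal S=\mathcal Z^n$, and returns a distribution $Q_S$ on a hypothesis space $\mathcal H$. The examples may be dependent. When they are i.i.d. we write $P=P_1^n$. For a loss $\ell:\mathcal H\times\mathcal Z\to[0,\infty)$, the empirical and population losses are
$$\hat L_S(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i),\qquad L(h)=\mathbb E[\hat L_S(h)].$$
Writing $\rho[u]=\int u\,d\rho$, the aim is to bound the gap $Q_S[L]-Q_S[\hat L_S]$.

Rivasplata et al. (2020) represent both the posterior $Q$ and the prior $Q^0$ as stochastic kernels from $\mathcal S$ to $\mathcal H$. For a measurable $f:\mathcal S\times\mathcal H\to\mathbb R$, put $f_s=f(s,\cdot)$ and $W(s)=Q^0_s[e^{f_s}]$. Their main theorem states that, with probability at least $1-\delta$,
$$Q_S[f_S]\le \mathrm{KL}(Q_S\|Q^0_S)+\log(\xi/\delta),\qquad \xi=\mathbb E[W(S)].\tag{1}$$
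It has a companion for a single hypothesis drawn from $Q_S$. Recent work continues to start from this theorem (Maurer, 2024; Maurer et al., 2026).

The constant $\xi$ has two drawbacks. First, it may be dominated by samples that look nothing like the observed one. Second, it is hard to evaluate sharply when the prior depends on the data. The standard example is the *Gibbs prior*
$$Q^0_s(dh)\propto\exp\Big(-\eta\sum_{i=1}^n\ell(h,z_i)\Big)\,\mu(dh),\tag{2}$$
with base measure $\mu$ and $\eta>0$. (In the notation of Rivasplata et al., $\eta=\gamma/n$.) If $f=n\lambda(L-\hat L)$, then $W$ is a ratio of two random partition functions, at inverse temperatures $\eta$ and
$$\kappa:=\eta+\lambda .$$

The localization method of Catoni (2007, Section 1.3) bounds the two partition functions separately. Expanded to second order in $\eta$ and $\lambda$, the result has the shape
$$\text{gap}\;\le\;\frac{\kappa^2+\eta^2}{2\lambda}\cdot\text{variance}+\frac{\mathrm{KL}(Q_S\|Q^0_S)+O(\log(1/\delta))}{n\lambda}.\tag{3}$$
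The coefficient of the variance is at least $(1+\sqrt2)\eta$ for every $\lambda$. Maurer (2024) obtains the coefficient $2\eta$, with a uniform sub-Gaussian parameter in place of the variance. However, the identities for the *expected* gap due to Stein (1981) and Watanabe (2010) have coefficient $\eta$. We will reach this coefficient in bounds that hold with high probability.

**Resampling as a positive pair.** Call $(S,S')$ a *positive pair* for $P$ if $S\sim P$, the pairs $(S,S')$ and $(S',S)$ have the same law, and
$$\operatorname{Cov}\big(u(S),u(S')\big)\ge0\quad\text{for every bounded measurable }u.$$
We write $Tu(s)=\mathbb E[u(S')\mid S=s]$.

Two samples that are conditionally i.i.d. given some side information form a positive pair, because the covariance is then a variance. One example keeps some of the $Z_i$ and redraws the others from their conditional law. Another takes two states of a stationary reversible Markov process in continuous time. Mixtures of positive pairs for the same $P$ are again positive.

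## 2 Our Contributions

Our main result (Theorem 1 in Section 3) holds for every $P$, $Q^0$ and $f$ allowed in (1), and every positive pair. With probability at least $1-\delta$,
$$Q_S[f_S]\le \mathrm{KL}(Q_S\|Q^0_S)+\log\big(\xi(S)/\delta\big),\qquad \xi(S)=\mathbb E[W(S')\mid S].\tag{4}$$
The same replacement is valid in the single-draw inequality and in the template for convex functions. Taking $S'$ independent of $S$ gives back (1). For every positive pair $\mathbb E\log\xi(S)\le\log\xi$, and the difference can be arbitrarily large.

For Gibbs priors, (4) compares the two partition functions with each other directly. This turns $\kappa^2+\eta^2$ in (3) into $\kappa^2-\eta^2$, so that the coefficient becomes $\eta+\lambda/2$. We give three applications. In each, $\eta,\lambda>0$ and $\delta\in(0,1)$ are fixed before the data are seen.

### 2.1 An optimal bound for the square loss with dependent noise

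Fix the inputs and identify a predictor with its vector of predictions $h\in\mathbb R^n$. The data are the labels $Y=h^\star+\varepsilon$, and the Gibbs prior is
$$Q^0_Y(dh)\propto e^{-\eta\|h-Y\|^2/2}\mu(dh).$$
Here $\mu$ is any $\sigma$-finite measure whose normalizing constant is positive and finite for all $Y$. It could be induced by a distribution on the weights of a neural network, and its support need not contain $h^\star$.

We assume that the noise has a bounded Stein kernel.

**(N)** We have $\mathbb Ee^{t\|\varepsilon\|}<\infty$ for all $t$. There are a fixed matrix $\Sigma$ and a measurable field $\tau$ of symmetric matrices, with $0\preceq\tau\preceq\Sigma$, such that
$$\mathbb E\langle\varepsilon,\varphi(\varepsilon)\rangle=\mathbb E\operatorname{tr}\big(\tau(\varepsilon)\nabla\varphi(\varepsilon)\big)$$
for all smooth compactly supported $\varphi:\mathbb R^n\to\mathbb R^n$.

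Gaussian noise $N(0,\Sigma)$ satisfies (N) with $\tau=\Sigma$, whatever its correlations. By a theorem of Fathi (2019), any centered density $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq\sigma^{-2}I$ satisfies (N) with $\Sigma=\sigma^2I$. Write $\|d\|_\Sigma^2=d^\top\Sigma d$.

**Theorem A.** *Assume (N) and fix $h_0\in\mathbb R^n$. With probability at least $1-\delta$, for all distributions $Q$ on $\mathbb R^n$ with finite second moment,*
$$Q\big[\langle h-h_0,\varepsilon\rangle\big]\le\Big(\eta+\frac\lambda2\Big)Q\big[\|h-h_0\|_\Sigma^2\big]+\frac{\mathrm{KL}(Q\|Q^0_Y)+\log(1/\delta)}{\lambda}.\tag{5}$$

The left side is $n$ times the difference between the gap of $Q$ and the gap of $h_0$. In this bound the prior depends on the data, the loss is unbounded, and the observations may be dependent.

Let $m(Y)$ be the mean of $Q^0_Y$, known as the exponentially weighted aggregate. Let $\sigma^2$ be the largest eigenvalue of $\Sigma$.

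**Corollary B.** *Under (N), with probability at least $1-\delta$,*
$$\big(1-(2\eta+\lambda)\sigma^2\big)\|m-h^\star\|^2\le\|Y-m\|^2-\|\varepsilon\|^2+\Big(2+\frac\lambda\eta\Big)\operatorname{tr}(\Sigma\nabla m)+\frac{2\log(1/\delta)}{\lambda}.\tag{6}$$

For Gaussian noise, Stein's unbiased estimate of $\mathbb E\|m-h^\star\|^2$ is
$$\|Y-m\|^2-\operatorname{tr}\Sigma+2\operatorname{tr}(\Sigma\nabla m).$$
Inequality (6) reproduces its penalty up to the factor $1+\lambda/(2\eta)$, with no convexity assumption on $\mu$ and no Lipschitz assumption on $m$. The term $\|\varepsilon\|^2$, which stands in for $\operatorname{tr}\Sigma$, is the same for all predictors.

As an illustration, let $\Sigma=\sigma^2I$ and let $\mu$ be Lebesgue measure on a $k$-dimensional subspace, so that $m$ is the least squares fit. Put $r=(\log(1/\delta)/k)^{1/3}$, $\eta=r/\sigma^2$ and $\lambda=r\eta$. Then (6) reads
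$$(1-2r-r^2)\|m-h^\star\|^2\le\|Y-m\|^2-\|\varepsilon\|^2+(2+3r)\sigma^2k .$$
As $k$ grows, this is Mallows' penalty $2\sigma^2k$ with its exact constant.

Both results are optimal.

**Proposition C.** *Let $\varepsilon\sim N(0,I_n)$ and $h^\star=h_0=0$. Fix $\eta,\lambda>0$.*

*(i) Neither coefficient $\eta+\lambda/2$ nor the coefficient $1/\lambda$ of the divergence in (5) can be decreased with the other held fixed. This remains so if an arbitrary constant independent of $n$ and $\mu$ is added to the right side.*

*(ii) For every $a>1-2\eta$ and $K\ge0$ there are $\delta_0>0$ and finitely supported base measures $\mu_n$ such that, for every $B$ and all large $n$,*
$$\mathbb P\Big(a\|m-h^\star\|^2>\|Y-m\|^2-\|\varepsilon\|^2+K\operatorname{tr}(\nabla m)+B\Big)\ge\delta_0 .$$

Since $\lambda$ may be arbitrarily small in (6), a bound of that form with a positive factor on the left holds for all base measures and confidence levels **if and only if** $\eta\sigma^2<1/2$. The critical weights $\exp(-\|h-Y\|^2/(4\sigma^2))$ are those of Leung and Barron (2006). The proofs are in Appendix B.

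### 2.2 A bound for the Gibbs prior with a variance penalty

Now let the data be i.i.d. and let $\ell$ take values in $[0,1]$. Fix a measurable centering function $c:\mathcal Z\to[0,1]$. It may depend on $P_1$, since it does not enter the prior. Define
$$V(h)=P_1\big[(\ell(h,\cdot)-c)^2\big],\qquad \hat V_S(h)=\frac1n\sum_{i=1}^n\big(\ell(h,Z_i)-c(Z_i)\big)^2 .$$
Let $G_c=P_1[c]-\frac1n\sum_ic(Z_i)$ be the gap of this one fixed function.

**Theorem D.** *Let $\mu$ be a probability measure, let $Q^0$ be the Gibbs prior (2), and suppose $\kappa=\eta+\lambda<1$. With probability at least $1-\delta$, for all $Q$,*
$$Q[L]-Q[\hat L_S]\le G_c+\frac{\eta\,Q[V]+\kappa\,Q[\hat V_S]}{2(1-\kappa)}+\frac{\mathrm{KL}(Q\|Q^0_S)+\log(e/\delta)}{n\lambda}.\tag{7}$$

To interpret the middle term, note that for each $z$
$$Q\big[(\ell(\cdot,z)-c(z))^2\big]=\operatorname{Var}_Q\big(\ell(\cdot,z)\big)+\big(Q[\ell(\cdot,z)]-c(z)\big)^2 .$$
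For $Q=Q^0_S$, the sample average of the first summand, multiplied by $\eta$, is the penalty in Watanabe's information criterion. Watanabe (2010) shows that it is asymptotically unbiased for the gap, under analyticity assumptions on the model.

When $\lambda\ll\eta\ll1$, the middle term of (7) has total coefficient $(1+o(1))\eta$, shared between the empirical and population averages. The bound holds for every $n$ and every hypothesis class. Its proof is in Appendix C.

### 2.3 Gibbs priors for heavy-tailed losses

Keep the data i.i.d., allow any loss $\ell\ge0$, and put $M(h)=P_1[\ell(h,\cdot)^2]$. Besides $\ell$ we consider the damped loss
$$\tilde\ell=\frac1\eta\log\Big(1+\frac\eta\lambda\big(1-e^{-\lambda\ell}\big)\Big),\qquad\text{which satisfies}\quad \ell-\frac\kappa2\ell^2\le\tilde\ell\le\ell .$$

**Theorem E.** *Let $\mu$ be a probability measure. Suppose that either*

*(i) $Q^0$ is the Gibbs prior built from $\tilde\ell$ and $C=e^{\eta/\kappa}$; or*

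*(ii) $Q^0$ is the Gibbs prior built from $\ell$ and $C=e\sqrt n$.*

*Then with probability at least $1-\delta$, for all $Q$,*
$$Q[L]\le Q[\hat L_S]+\Big(\eta+\frac\lambda2\Big)Q[M]+\frac{\mathrm{KL}(Q\|Q^0_S)+\log(C/\delta)}{n\lambda}.\tag{8}$$

In both cases $L$ and $\hat L_S$ refer to the original loss. At $\eta=0$, case (i) becomes the bound of Rivasplata et al. for unbounded losses, which requires a data-free prior.

If $M\le\bar M$, case (ii) bounds the gap of the Gibbs learner by
$$\eta\bar M+\sqrt{\frac{2\bar M\log(e\sqrt n/\delta)}{n}} .$$
The corresponding result of Maurer (2024) has no $\log n$ but requires sub-Gaussian losses. Case (i) follows from our main theorem. In case (ii) the two partition functions are compared by monotonicity instead of resampling. Both proofs are in Appendix D.

## 3 Our PAC-Bayes theorem for positive pairs

We write $(S,H)\sim P\otimes Q$ when $S\sim P$ and, given $S$, $H\sim Q_S$.

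**Theorem 1 (Local PAC-Bayes inequality).** *Fix a probability measure $P$ on $\mathcal S$, a positive pair $(S,S')$ for $P$, a stochastic kernel $Q^0$, and a measurable $f:\mathcal S\times\mathcal H\to\mathbb R$. Let*
$$\xi(s)=\mathbb E\Big[\int_{\mathcal H}e^{f(S',h)}\,Q^0_{S'}(dh)\;\Big|\;S=s\Big],$$
*and let $\delta\in(0,1)$.*

*(i) For any kernel $Q$ with $Q_s\ll Q^0_s$, with probability at least $1-\delta$ over $(S,H)\sim P\otimes Q$,*
$$f(S,H)\le\log\frac{dQ_S}{dQ^0_S}(H)+\log\frac{\xi(S)}\delta .$$

*(ii) With probability at least $1-\delta$ over $S\sim P$, for all distributions $Q$ on $\mathcal H$,*
$$Q[f_S]\le\mathrm{KL}(Q\|Q^0_S)+\log\frac{\xi(S)}\delta .$$

The proof of (1) uses the fact that $W/\mathbb E W$ has mean one. The next lemma allows the denominator to be a local average. On a finite space it amounts to a spectral radius inequality of Friedland and Karlin (1975). We give a direct proof.

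**Lemma 2.** *Let $T$ be the operator of a positive pair. If $U:\mathcal S\to[0,\infty]$ and $\bar U:\mathcal S\to(0,\infty]$ are measurable and $TU\le\bar U$ almost surely, then $\mathbb E[U(S)/\bar U(S)]\le1$.*

**Proof.** Suppose first that $U$ lies between two positive constants, and let $R=U/TU$. Then $R$ is bounded and $R=R^2\,TU/U$. By exchangeability, the AM–GM inequality and positivity, in that order,
$$\begin{aligned}
\mathbb E R(S)&=\mathbb E\Big[R(S)^2\frac{U(S')}{U(S)}\Big]
=\frac12\,\mathbb E\Big[R(S)^2\frac{U(S')}{U(S)}+R(S')^2\frac{U(S)}{U(S')}\Big]\\
&\ge\mathbb E[R(S)R(S')]\ge\big(\mathbb ER(S)\big)^2 .
\end{aligned}$$
Hence $\mathbb ER(S)\le1$.

In general, apply this to $U_k=\min(U,k)+1/k$. Since $TU_k\le\bar U+1/k$, we get $\mathbb E[U_k/(\bar U+1/k)]\le1$. Fatou's lemma completes the proof. ∎

**Proof of Theorem 1.** With $W(s)=Q^0_s[e^{f_s}]>0$ we have $\xi(\cdot)=TW>0$. Lemma 2 gives
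$$\mathbb E\big[W(S)/\xi(S)\big]\le1.\tag{9}$$

(i) Let $r_s=dQ_s/dQ^0_s$. Then $r_S(H)>0$ almost surely, and $\mathbb E[e^{f(S,H)}/r_S(H)\mid S]\le W(S)$. By (9), the variable $e^{f(S,H)}/(r_S(H)\xi(S))$ has mean at most one. Apply Markov's inequality and take logarithms.

(ii) By (9) and Markov's inequality, $W(S)\le\xi(S)/\delta$ with probability at least $1-\delta$. The change of measure inequality of Donsker and Varadhan (1975) gives $Q[f_S]\le\mathrm{KL}(Q\|Q^0_S)+\log W(S)$ for every $Q$. ∎

Combining part (ii) with Jensen's inequality strengthens the general template of Rivasplata et al. (2020, Theorem 2).

**Theorem 3 (Local template).** *In Theorem 1, let $f=F\circ A$ with $A:\mathcal S\times\mathcal H\to\mathbb R^k$ measurable and $F:\mathbb R^k\to\mathbb R$ convex. With probability at least $1-\delta$, for all $Q$ under which $A_S$ is integrable,*
$$F(Q[A_S])\le\mathrm{KL}(Q\|Q^0_S)+\log\big(\xi(S)/\delta\big).$$

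**Comparison with the global moment.** We have $\mathbb E\,\xi(S)=\xi$. When $\xi$ is finite, it follows that $\mathbb E\log\xi(S)<\log\xi$ unless $\xi(S)$ is constant. The local moment can exceed $\xi$ on some samples, but it exceeds $t\xi$ with probability at most $1/t$.

There is no such limit on the gain. Take $S\sim N(0,1)$, $Q^0=N(0,r^2)$ and $f(s,h)=hs-h^2/2$, so that $\xi=1$. If $(S,S')$ is Gaussian with correlation $\theta\in(0,1)$, then
$$\xi(s)=\int e^{\theta hs-\theta^2h^2/2}\,Q^0(dh)\le\frac{e^{s^2/2}}{\theta r}.$$
With the same prior and the same $f$, the bound improves by $\log r-O_P(1)$ as $r\to\infty$.

Positivity is exactly the condition that (9) requires of an exchangeable pair.

**Proposition 4.** *If $(S,S')$ is exchangeable and (9) holds for every bounded $f$, then the pair is positive.*

**Proof.** Let $u$ be bounded with mean zero, and take $f(s,h)=\log(1+tu(s))$ for small $t$. Since $\mathbb E[Tu]=\mathbb E[u]$,
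$$1\ge\mathbb E\,\frac{1+tu}{1+tTu}=1+t^2\,\mathbb E\big[(Tu)^2-u\,Tu\big]+O(t^3).$$
Therefore $\mathbb E[u(S)u(S')]\ge\mathbb E[(Tu)^2]\ge0$. ∎

**From local moments to data-dependent priors.** When the local moment is bounded by a partition function, it can be absorbed into the divergence as the normalizing constant of a new prior. Our applications use the theorem in this form.

**Corollary 5.** *Let $\mu$ be $\sigma$-finite, and let $w>0$ and $f$ be measurable functions on $\mathcal S\times\mathcal H$ with $0<\mu[w_s]<\infty$. Put $Q^0_s(dh)=w(s,h)\mu(dh)/\mu[w_s]$. Suppose that one positive pair satisfies, for every $h$,*
$$T\big(w(\cdot,h)\,e^{f(\cdot,h)}\big)\le C\,w(\cdot,h)\qquad P\text{-almost surely}.\tag{10}$$
*Then $\mathbb E\,Q^0_S[e^{f_S}]\le C$. In particular, both conclusions of Theorem 1 hold for the prior $Q^0$ with $C$ in place of $\xi(S)$.*

**Proof.** Let $U(s)=\mu[w_se^{f_s}]$ and $\bar U(s)=C\mu[w_s]$. By Tonelli's theorem and (10), $TU\le\bar U$ almost surely. Lemma 2 gives the first claim. The second follows from Theorem 1 with an independent pair. ∎

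Condition (10) concerns one hypothesis at a time, and the random normalizing constant does not appear in it. It plays the role that exchanging the order of integration plays for data-free priors.

## 4 Additional discussion and related literature

Theorems 1 and 3 extend Theorems 1 and 2 of Rivasplata et al. (2020), and the change of measure steps in our proof are theirs. Their results in turn build on McAllester (1999), Blanchard and Fleuret (2007) and Germain et al. (2009). Another route to data-dependent priors goes through differential privacy and max-information (Dziugaite and Roy, 2018; Lampert et al., 2026). It needs a worst-case stability guarantee, which the priors in Theorems A and E(ii) need not have.

The closest work on Gibbs priors is the localization of Catoni (2007) and the analysis of Hamiltonian algorithms by Maurer (2024), both discussed in the introduction. The gain of $\log r$ in the example of Section 3 is the kind of gain for which Catoni introduced localization. Maurer et al. (2026) use (1) with a data-free prior and express the divergence through training errors at higher temperatures. Audibert and Catoni (2009) combine localization with truncation to handle heavy tails in linear regression, and the damped loss in Theorem E(i) is in that spirit.

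Lemma 2 has relatives besides the matrix inequality of Friedland and Karlin (1975). Following Besag and Clifford (1989), Dombowsky et al. (2026) construct e-values by dividing a statistic by its average over exchangeable Markov chain samples. Chatterjee (2005) uses exchangeable pairs to prove concentration around a global mean. Our contribution is to bring this local normalization into the PAC-Bayes theorem, and to construct pairs for which it yields the bounds of Section 2.

Leung and Barron (2006) analyse exponential weights in expectation through Stein's identity. Dalalyan and Tsybakov (2007) extend this to independent noise with a bounded one-dimensional Stein kernel. Dai et al. (2014) prove oracle inequalities in deviation, and Bellec and Zhang (2021) study the variance of Stein's estimate. We know of no earlier inequality like (6) for arbitrary base measures. The diffusion used in Appendix B appears in Fathi and Mikulincer (2022). The example behind Proposition C(ii) is the random energy model of Derrida (1981), just below its critical temperature.

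Two limitations remain. The parameters $\eta$ and $\lambda$ are fixed in advance, so tuning them costs a union bound. Also, (7) and (8) contain population second moments, which must be bounded separately to obtain a numerical certificate.

## Appendix A. Measure-theoretic conventions

A positive pair is assumed to come with a regular conditional law of $S'$ given $S$. This is automatic on standard Borel spaces, and explicit when coordinates are redrawn independently. Densities between kernels are taken to be jointly measurable. A ratio with infinite denominator is zero, and a bound with infinite right side holds trivially. Statements about all $Q$ refer to those $Q$ for which the integral on the left is defined.

## Appendix B. Proofs of the bounds for the square loss

We treat $\varepsilon$ as the sample, which is equivalent to observing $Y$ because $h^\star$ is fixed. Let $P$ be its law.

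**Lemma 6.** *Assume (N) and let $0<\eta<\kappa$. There is a positive pair for $P$ such that, for every $d\in\mathbb R^n$, $P$-almost surely,*
$$T\Big(e^{\kappa\langle d,\cdot\rangle-\kappa^2\|d\|_\Sigma^2/2}\Big)\le e^{\eta\langle d,\cdot\rangle-\eta^2\|d\|_\Sigma^2/2}.\tag{11}$$

For $\varepsilon\sim N(0,\Sigma)$ this is immediate. Take $\varepsilon'=\theta\varepsilon+\sqrt{1-\theta^2}\,\tilde\varepsilon$, with $\theta=\eta/\kappa$ and $\tilde\varepsilon$ an independent copy. Then (11) is an equality. In general we use a diffusion.

**Proof.** Let $\mathcal A$ be the algebra of smooth functions on $\mathbb R^n$ which, together with each of their derivatives, grow at most exponentially. It is dense in $L^2(P)$. By smooth cutoffs and dominated convergence, the identity in (N) extends to vector fields with components in $\mathcal A$. For $u\in\mathcal A$ define
$$\mathcal Lu(x)=\operatorname{tr}\big(\tau(x)\nabla^2u(x)\big)-\langle x,\nabla u(x)\rangle .$$
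Applying (N) to $\varphi=v\nabla u$ gives
$$-P[v\,\mathcal Lu]=P[\langle\tau\nabla u,\nabla v\rangle]=:\mathcal E(u,v),\qquad u,v\in\mathcal A .$$
Thus $-\mathcal L$ is symmetric and nonnegative. Symmetry and density also show that $\mathcal Lu=0$ almost surely whenever $u=0$ almost surely, so $\mathcal L$ is well defined in $L^2(P)$. Consequently $\mathcal E$ is closable.

The form is Markovian. Indeed, if $\psi$ is smooth with bounded derivatives and $|\psi'|\le1$, then $\psi\circ u\in\mathcal A$ and $\mathcal E(\psi\circ u,\psi\circ u)\le\mathcal E(u,u)$.

We use two standard facts (Fukushima et al., 2011, Theorems 3.1.1 and 1.4.1). The closure of a closable Markovian symmetric form is a Dirichlet form. The semigroup $(T_t)$ of a Dirichlet form consists of self-adjoint, positivity-preserving contractions.

The generator of this semigroup is the Friedrichs extension of $\mathcal L$, and $T_t1=1$ because $\mathcal L1=0$. Each $T_t$ is therefore given by a Markov kernel reversible for $P$. Since $T_t=T_{t/2}^2$ is positive semidefinite, it defines a positive pair.

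Fix $d$, and set $k_t=\kappa e^{-t}$ and $u_t(x)=\exp(k_t\langle d,x\rangle-k_t^2\|d\|_\Sigma^2/2)$. Then $u_t\in\mathcal A$ and
$$\partial_tu_t-\mathcal Lu_t=k_t^2\,d^\top(\Sigma-\tau)d\;u_t\ge0 .$$
In $L^2(P)$, the map $t\mapsto u_t$ is continuously differentiable and $t\mapsto\mathcal Lu_t$ is continuous. With $t_0=\log(\kappa/\eta)$, differentiating $T_{t_0-t}u_t$ gives
$$u_{t_0}-T_{t_0}u_0=\int_0^{t_0}T_{t_0-t}\big(\partial_tu_t-\mathcal Lu_t\big)\,dt\ge0 .$$
This is (11) for $T=T_{t_0}$, which does not depend on $d$. ∎

**Proof of Theorem A.** For $h\in\mathbb R^n$ write $d=h-h_0$, and define
$$w(x,h)=e^{\eta\langle d,x\rangle-\eta\|h-h^\star\|^2/2},\qquad f(x,h)=\lambda\langle d,x\rangle-\frac{\kappa^2-\eta^2}{2}\|d\|_\Sigma^2 .$$
The ratio of $w(\varepsilon,h)$ to $e^{-\eta\|h-Y\|^2/2}$ does not depend on $h$, so $w$ defines the prior $Q^0_Y$.

Multiplying (11) by $\exp(\eta^2\|d\|_\Sigma^2/2-\eta\|h-h^\star\|^2/2)$ gives (10) with $C=1$. Apply Corollary 5, use $(\kappa^2-\eta^2)/2=\lambda(\eta+\lambda/2)$, and divide by $\lambda$. ∎

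**Proof of Corollary B.** The measure $e^{-\eta\|h\|^2/2}\mu(dh)$ has an everywhere finite Laplace transform. Hence $Q^0_Y$ has moments of all orders, and $\nabla m=\eta\operatorname{Cov}(Q^0_Y)$. It follows that
$$Q^0_Y\big[\|h-h^\star\|_\Sigma^2\big]\le\sigma^2\|m-h^\star\|^2+\eta^{-1}\operatorname{tr}(\Sigma\nabla m).$$
Use this in (5) with $Q=Q^0_Y$ and $h_0=h^\star$. Then substitute the resulting bound on $\langle m-h^\star,\varepsilon\rangle$ into the identity
$$\|m-h^\star\|^2=\|Y-m\|^2-\|\varepsilon\|^2+2\langle m-h^\star,\varepsilon\rangle .\qquad ∎$$

### B.1 Proof of Proposition C

**Part (i).** Fix $v>0$ and put $s=v/n$. Let $\mu(dh)=e^{-(1/s-\eta)\|h\|^2/2}dh$, so that $Q^0_Y=N(\eta s\varepsilon,sI)$. Take $Q=N(\kappa s\varepsilon,sI)$. As $n\to\infty$, in probability,
$$Q[\langle h,\varepsilon\rangle]=\kappa s\|\varepsilon\|^2\to\kappa v,\qquad Q[\|h\|^2]=v+\kappa^2s^2\|\varepsilon\|^2\to v,$$
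$$\mathrm{KL}(Q\|Q^0_Y)=\frac{\lambda^2s\|\varepsilon\|^2}2\to\frac{\lambda^2v}2 .$$
Apart from the term $\log(1/\delta)/\lambda$, both sides of (5) tend to $\kappa v$. Decreasing either coefficient creates a deficit proportional to $v$, and $v$ is arbitrary.

**Part (ii).** We may assume $a\le1$. The event in question is
$$2\langle m,\varepsilon\rangle-(1-a)\|m\|^2-K\operatorname{tr}(\nabla m)>B.\tag{12}$$
Since $1-a<2\eta$, we can choose $\rho,\zeta\in(0,1/3)$ so small that
$$\Delta:=\frac{2\eta(1-3\zeta)}{1+\rho}-(1-a)-2K\eta\zeta>0 .$$
Put $t=\log(3/(\rho\zeta))$, and define $b=b_n$ by $n\,\mathbb P(\varepsilon_1>b)=1$. Let $\phi$ be the standard normal density. Mills' ratio gives
$$b\sim\sqrt{2\log n},\qquad n\phi(b)/b\to1,\qquad n\,\mathbb P(\varepsilon_1>b+t/b)\to e^{-t}.$$
Let $r=(1+\rho)b/\eta$, and let $\mu_n$ be uniform on $re_1,\dots,re_n$, where the $e_j$ are the standard basis vectors. The Gibbs weights are $p_j\propto e^{(1+\rho)b\varepsilon_j}$.

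Let $E_j$ be the event that
$$\varepsilon_j>b+t/b,\qquad\max_{i\ne j}\varepsilon_i\le b,\qquad\sum_{i\ne j}e^{(1+\rho)b(\varepsilon_i-b)}\le3/\rho .$$
These events are disjoint. From $\phi(x)\le\phi(b)e^{-b(x-b)}$ we get
$$\mathbb E\big[e^{(1+\rho)b(\varepsilon_1-b)}\mathbf 1_{\varepsilon_1\le b}\big]\le\frac{\phi(b)}{\rho b}.$$
Conditionally on $\max_{i\ne j}\varepsilon_i\le b$, the sum in $E_j$ therefore has mean at most $(1+o(1))/\rho$. By Markov's inequality, independence, and $(1-1/n)^{n-1}\to e^{-1}$,
$$\liminf_n\mathbb P\Big(\bigcup_jE_j\Big)\ge\tfrac23e^{-t-1}.$$
Also $\min_i\varepsilon_i\ge-2b$ with probability tending to one. For large $n$, this event and $\bigcup_jE_j$ occur together with probability at least $\delta_0:=e^{-t-2}$.

On $E_j$ we have $1-p_j\le(3/\rho)e^{-t}=\zeta$. On the intersection just described, it follows that
$$\langle m,\varepsilon\rangle=r\sum_ip_i\varepsilon_i\ge(1-3\zeta)rb=\frac{\eta(1-3\zeta)}{1+\rho}r^2,$$
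$$\|m\|^2\le r^2,\qquad\operatorname{tr}(\nabla m)=\eta r^2\Big(1-\sum_ip_i^2\Big)\le2\eta\zeta r^2 .$$
The left side of (12) is thus at least $\Delta r^2$, which tends to infinity. ∎

## Appendix C. Proof of the bound with a variance penalty

For i.i.d. data we redraw a random subset of the examples. Its size has a reweighted binomial law, chosen so that a single pair serves all hypotheses, whatever their population losses.

**Lemma 7.** *Let $P=P_1^n$ and $\theta\in(0,1)$. There is a positive pair with the following property. For every measurable $v:\mathcal Z\to(0,\infty)$ with $\bar v=P_1[v]<\infty$, the function*
$$g(s)=e^{-n(1-\theta)(\bar v-1)}\prod_{i=1}^nv(z_i)\qquad\text{satisfies}\qquad Tg(s)\le e^\theta\prod_{i=1}^n\big(1-\theta+\theta v(z_i)\big).$$

**Proof.** Let $J$ be binomial with parameters $n$ and $1-\theta$, and let $j_0=n(1-\theta)$. For $0\le j\le n$ put
$$D(j)=\sup_{y>0}\big\{j\log y-j_0(y-1)\big\}=j\log(j/j_0)-j+j_0,$$
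and let $N=\mathbb Ee^{-D(J)}$. Choose $I\subseteq\{1,\dots,n\}$, independently of $S$, with probability
$$N^{-1}(1-\theta)^{|I|}\theta^{n-|I|}e^{-D(|I|)},$$
and redraw the examples indexed by $I$. This is a mixture of positive pairs. We have
$$Tg(s)=\frac1N\sum_I(1-\theta)^{|I|}\theta^{n-|I|}\Big[e^{-D(|I|)}\,\bar v^{|I|}e^{-j_0(\bar v-1)}\Big]\prod_{i\notin I}v(z_i).$$
The bracket is at most one by the definition of $D$. Hence $Tg(s)\le N^{-1}\prod_i(1-\theta+\theta v(z_i))$.

Finally, by Jensen's inequality and $\log y\le y-1$,
$$-\log N\le\mathbb ED(J)=\mathbb E\big[J\log(J/j_0)\big]\le\frac{\operatorname{Var}J}{j_0}=\theta .\qquad ∎$$

Take $\theta=\eta/\kappa$. Let $v(h,z)>0$ be bounded and measurable, and put $\omega=1-\theta+\theta v$. Note that $\omega-v=(1-\theta)(1-v)$. By Lemma 7, condition (10) holds with $C=e^{\theta}$ for
$$w(s,h)=\prod_{i=1}^n\omega(h,z_i),\qquad f(s,h)=\sum_{i=1}^n\log\frac{v(h,z_i)}{\omega(h,z_i)}+nP_1\big[\omega(h,\cdot)-v(h,\cdot)\big].\tag{13}$$

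**Proof of Theorem D.** Write $x=\ell(h,z)-c(z)\in[-1,1]$. Set $\omega=e^{-\eta x}$ and $v=(\omega-1+\theta)/\theta$. The prior defined by $w$ is (2), since $c$ cancels in the normalization. Direct calculation gives
$$\frac v\omega=1-\lambda\frac{e^{\eta x}-1}\eta,\qquad\omega-v=\lambda\frac{1-e^{-\eta x}}\eta .$$
Here $v>0$, because $\lambda(e^\eta-1)/\eta\le\lambda/(1-\eta/2)<1$.

The inequality $e^y\le1+y+y^2/(2(1-|y|))$ for $|y|<1$ yields
$$\omega-v\ge\lambda x-\frac{\lambda\eta x^2}{2(1-\kappa)}.\tag{14}$$

Next, $-\log(v/\omega)$ is a power series in $x$ with nonnegative coefficients, no constant term, and linear term $\lambda x$. The coefficients of $(e^{\eta x}-1)/\eta$ are bounded by those of $x/(1-\eta x/2)$. Hence the coefficients of $-\log(v/\omega)$ are bounded by those of
$$-\log\Big(1-\frac{\lambda x}{1-\eta x/2}\Big)=\sum_{k\ge1}x^k\int_{\eta/2}^{\lambda+\eta/2}y^{k-1}dy .$$
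For $k\ge2$ the integral is at most $\kappa^{k-2}\cdot\lambda\kappa/2$. Summing over $k$ gives, for $|x|\le1$,
$$-\log\frac v\omega\le\lambda x+\frac{\lambda\kappa x^2}{2(1-\kappa)}.\tag{15}$$

By (14) and (15), the function in (13) satisfies
$$\frac{f(S,h)}{n\lambda}\ge L(h)-\hat L_S(h)-G_c-\frac{\eta V(h)+\kappa\hat V_S(h)}{2(1-\kappa)} .$$
Corollary 5 with $C=e^\theta\le e$ proves (7). ∎

## Appendix D. Proof of the bound for heavy-tailed losses

We may assume that $Q[M]$ and $Q[\hat L_S]$ are finite. In both cases we exhibit a function $f$ such that $\mathbb E\,Q^0_S[e^{f_S}]\le C$ and, whenever $M(h)<\infty$,
$$f(S,h)\ge n\lambda\Big(L(h)-\hat L_S(h)-\big(\eta+\tfrac\lambda2\big)M(h)\Big).\tag{16}$$
Inequality (8) then follows from Theorem 1 with an independent pair.

**Case (i).** Put $u=1-e^{-\lambda\ell}$, $\omega=e^{-\eta\tilde\ell}=(1+\eta u/\lambda)^{-1}$ and $v=\omega(1-u)$. With $\theta=\eta/\kappa$,
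$$\omega-\theta v=\omega(1-\theta)(1+\eta u/\lambda)=1-\theta ,$$
so (13) and Corollary 5 apply with $C=e^{\eta/\kappa}$.

We have $\log(v/\omega)=-\lambda\ell$. Since $\lambda\ell-\lambda^2\ell^2/2\le u$ and $0\le u\le\lambda\ell$,
$$\omega-v=\frac u{1+\eta u/\lambda}\ge u-\frac\eta\lambda u^2\ge\lambda\ell-\lambda\Big(\eta+\frac\lambda2\Big)\ell^2 .$$
This proves (16).

**Case (ii).** For a finite sample $s$ of any size, let
$$N(s)=\int e^{-\eta\sum_{z\in s}\ell(h,z)}\mu(dh)\in(0,1],$$
and define $Q^0_s$ as in (2). Removing examples from $s$ can only increase $N(s)$.

Let $\Pi$ be a Poisson process with intensity $nP_1$. For fixed $h$, let $\Pi_t$ be a Poisson process with intensity $ne^{-t\ell(h,\cdot)}P_1$. The law of $\Pi_t$ has density
$$r_t(s,h)=\exp\Big(-t\sum_{z\in s}\ell(h,z)+nP_1\big[1-e^{-t\ell(h,\cdot)}\big]\Big)$$
with respect to the law of $\Pi$. We can obtain $\Pi_\kappa$ from $\Pi_\eta$ by keeping each point $z$ independently with probability $e^{-\lambda\ell(h,z)}$. Therefore
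$$\mathbb E\frac{r_\kappa(\Pi,h)}{N(\Pi)}=\mathbb E\frac1{N(\Pi_\kappa)}\le\mathbb E\frac1{N(\Pi_\eta)}=\mathbb E\frac{r_\eta(\Pi,h)}{N(\Pi)} .$$

Multiply by $\exp(-nP_1[1-e^{-\eta\ell(h,\cdot)}])$ and integrate against $\mu(dh)$. The right side becomes one. The left side becomes $\mathbb E\,Q^0_\Pi[e^{f_\Pi}]$, where
$$f(s,h)=-\lambda\sum_{z\in s}\ell(h,z)+nP_1\big[e^{-\eta\ell(h,\cdot)}-e^{-\kappa\ell(h,\cdot)}\big].$$

The process $\Pi$ has exactly $n$ points with probability $n^ne^{-n}/n!\ge1/(e\sqrt n)$, and conditionally on this event it is an i.i.d. sample. Hence $\mathbb E\,Q^0_S[e^{f_S}]\le e\sqrt n$. Finally,
$$e^{-\eta\ell}-e^{-\kappa\ell}=\int_\eta^\kappa\ell e^{-t\ell}\,dt\ge\lambda\ell-\lambda\Big(\eta+\frac\lambda2\Big)\ell^2 ,$$
which proves (16). ∎
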